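# A Sharp Codimension Threshold for Checking Sliding Motions in Switching Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the nonsmooth set of a Lyapunov function must be examined before the function proves that a switched system is stabilizable. For $2\le M<n$, almost every switched linear system with $M$ subsystems in $\mathbb R^n$ has a piecewise quadratic function and a switching law with the following property. The function decreases at any prescribed rate along all Filippov solutions, except on a set of codimension at least $M-1$ where all $M$ switching regions meet. This includes almost every system whose subsystems all expand the Euclidean norm. The codimension is optimal: for switched nonlinear systems with $M\le n$ and locally Lipschitz functions, a convexified decreasing condition that holds outside a set of zero $(n-M+1)$-dimensional Hausdorff measure holds everywhere. For each $k<n$, the systems that satisfy this condition up to codimension $k$ are also characterized.

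## 1 Introduction

This paper studies nonsmooth Lyapunov certificates for switching stabilization in continuous time. Such a certificate is checked first on the open regions where the function is smooth, then on the surfaces between regions, then on the intersections of these surfaces, and so on. The goal is to find the codimension at which the checking may stop.

Piecewise quadratic functions are a standard tool for analysis [11] and for switching law design [10, 15]. It is well known that decrease inside the regions does not control sliding motions [10, 12]. Lu and Zhang [13] addressed this with piecewise smooth control-Lyapunov functions (PSCLFs). Their theorems require a decreasing condition at every point and, to include sliding motions, a further inequality wherever the nonsmooth boundaries meet the switching boundaries. They also proved that stabilizable switched linear systems (SLSs) have piecewise quadratic control-Lyapunov functions (CLFs) [14]. Della Rossa, Tanwani and Zaccarian [8] treated max–min functions by a condition that is again imposed at every point. Della Rossa, Goebel, Tanwani and Zaccarian [7] showed that checking a dense set suffices for suitable piecewise smooth functions and inner semicontinuous dynamics. Filippov dynamics are not inner semicontinuous.

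These results leave two questions open. Firstly, an unstable sliding motion shows that one certificate fails for one system. It does not show whether a test that omits sliding motions, or includes only those on hypersurfaces, still says anything about stabilizability. Secondly, the sufficient conditions do not show whether all the intersections need to be examined.

We answer both questions. For $2\le M<n$, almost every SLS with $M$ subsystems in $\mathbb R^n$, however unstable, passes a piecewise quadratic test that includes all sliding motions of codimension at most $M-2$ (Theorem 4). The number of quadratic pieces depends on the system. If codimension $M-1$ is also included, the test proves stabilizability, even for nonlinear systems and locally Lipschitz functions (Theorem 1). We also identify what the convexified decreasing condition proves when it is checked up to codimension $k$ (Theorem 2). For an SLS, it can be met exactly when every state can be steered either to the origin or into an explicit open cone (Theorem 3). To our knowledge, neither the generic construction nor the threshold was known.

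Several ideas come from the theory of Hamilton–Jacobi equations. (i) Almost everywhere solutions are abundant and can be assembled from small pyramids [6]. Our construction also uses pyramids, but it must control sliding on their faces and on the intersections of different pyramids. (ii) Lower envelopes of smooth functions are a familiar way to build CLFs [16]. (iii) Removable singular sets have been studied for the eikonal equation [2] and, by comparison with test functions, for elliptic equations [3]. Here their dimension is governed by the cone that the subsystem vector fields generate.

Section 2 formulates the problem and gives two examples. Section 3 treats switched nonlinear systems. Section 4 treats SLSs and contains the main construction.

**Notations:** Let $X=\mathbb R^n\setminus\{0\}$, let $\mathbb S$ be the unit sphere, and let $e_i$ be the $i$th coordinate vector. We write $\|\cdot\|$ for the Euclidean norm, $p\cdot q$ for the inner product, $\operatorname{co}$ for the convex hull, $\bar D$ for the closure of a set $D$, and $\mathcal H^s$ for Hausdorff outer measure.

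## 2 Problem Formulation

Consider the system
$$\dot x(t)=f_{\sigma(t)}(x(t)),\qquad \sigma(t)\in\mathcal Q=\{1,\dots,M\},\tag{1}$$
where $M\ge2$, each $f_i$ is locally Lipschitz, and $f_i(0)=0$. Addition in $\mathcal Q$ is modulo $M$. Put $F(x)=\operatorname{co}\{f_i(x):i\in\mathcal Q\}$. Solutions of $\dot x\in F(x)$ are called *relaxed trajectories*.

**Definition 1** (Admissible Switching Law). A law $\nu:\mathbb R^n\to\mathcal Q$ is admissible if $\nu=i$ on $\mathcal D_i$ for disjoint open sets $\mathcal D_i$ whose union has full measure.

Let $\mathcal I(x)=\{i:x\in\bar{\mathcal D}_i\}$. Then $\mathcal I(x)\subseteq\mathcal I(z)$ for all $x$ near $z$. The closed-loop Filippov solutions [9] are the solutions of
$$\dot x\in F_\nu(x)=\operatorname{co}\{f_i(x):i\in\mathcal I(x)\}.$$
They exist locally from every state. We include all of them, whether or not their sliding surfaces are attractive.

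**Definition 2** (CLF Pair). A *candidate pair* consists of continuous positive definite functions $V,W$, where $V$ has bounded sublevel sets and is locally Lipschitz on $X$. It is a *CLF pair* if the decreasing condition
$$\min_{\eta\in F(x)}DV(x;\eta)\le-W(x)\tag{2}$$
holds at every $x\in X$. Here $DV(x;\eta)=\liminf_{\delta\downarrow0}(V(x+\delta\eta)-V(x))/\delta$.

A CLF pair implies asymptotic controllability and sample-and-hold stabilizability [4]. The decreasing condition of [13] takes the minimum over the vectors $f_i(x)$ only, so it implies (2).

Let $0\le k<n$ be an integer. Call a set $E$ *$k$-negligible* if $\mathcal H^{n-k}(E)=0$. A countable union of submanifolds is $k$-negligible exactly when they all have codimension greater than $k$.

**Definition 3** (Certificates of Order $k$). A candidate pair is an *open-loop certificate of order $k$* if (2) holds outside a $k$-negligible set. Together with an admissible law, it is a *closed-loop certificate of order $k$* if there is a closed $k$-negligible set $E$ such that $\frac{d}{dt}V(x(t))\le-W(x(t))$ almost everywhere along every Filippov solution lying in $X\setminus E$.

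Thus order $0$ ignores the switching surfaces, and order $1$ includes sliding on hypersurfaces. The first example shows that order $M-2$ can be insufficient.

**Example 1** (Instability in Codimension $M-1$). Let $n=M$, $V(x)=\max_l x_l^2$, and $f_i(x)=A_ix$ with
$$A_i=-I+(M+2)e_ie_i^T-e_{i-1}e_{i-1}^T .$$
The steepest descent law $\mathcal S[V]$ of [13] selects subsystem $l+1$ where $|x_l|$ is the largest coordinate. Let $J(x)$ be the set of maximizing indices. If $J(x)\ne\mathcal Q$, some $l\in J(x)$ has $l-1\notin J(x)$. Then $l\notin\mathcal I(x)$, so every Filippov velocity satisfies $x_l\dot x_l\le-x_l^2$.

Hence $\dot V\le-2V$ outside the lines $|x_1|=\dots=|x_M|$, which gives a closed-loop certificate of order $M-2$. However, each $A_i$ is diagonal with trace $1$. The product $x_1\cdots x_M$ is therefore multiplied by $e^t$ along every relaxed trajectory, and the system is not stabilizable.

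The second example shows which conclusion can be expected from a higher order.

**Example 2** (Nonunique Sliding Motion). Let $n\ge4$, $x=(u,y)\in\mathbb R\times\mathbb R^{n-1}$, and
$$f_1(x)=-x,\qquad f_2(x)=(u,-4ue_1),\qquad f_3(x)=(u,4ue_1).$$
Inside the cone $\|y\|<|u|$, select subsystem 2 where $2uy_1>|u|\|y\|$ and subsystem 3 where $-2uy_1>|u|\|y\|$. Select subsystem 1 everywhere else.

Off the axis $y=0$, the function $V=|u|+\|y\|$ is smooth at the points of $\bar{\mathcal D}_2\cup\bar{\mathcal D}_3$, and every Filippov velocity gives $\dot V\le-V/2$. This is a closed-loop certificate of order $2=M-1$. On the axis, both $(e^{-t},0)$ and $(e^t,0)$ are Filippov solutions. The system is stabilizable, but the given law has an unstable solution.

**Problem 1** (Codimension Problem). Find the orders $k$ for which a certificate proves stabilizability, and determine which systems have certificates of lower order.

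## 3 A Codimension Threshold for the Decreasing Condition

We first attach an integer to the subsystem vector fields at each point. We then show that it determines which sets may be left unchecked. Two classical facts are used.

**(F1)** (Subbotin's theorem [5, Ch. 3, Thm. 4.2].) Let $V$ be Lipschitz near $x$, let $C$ be nonempty, compact and convex, and suppose $DV(x;\eta)>\rho$ for all $\eta\in C$. Then there are points $x_0$ arbitrarily near $x$, with $p\in\mathbb R^n$ and $\beta\ge0$, such that $p\cdot\eta>\rho$ on $C$ and
$$V(y)\ge V(x_0)+p\cdot(y-x_0)-\beta\|y-x_0\|^2\quad\text{for $y$ near }x_0.$$

**(F2)** (Monotone trajectories [1, Ch. 6].) If (2) holds on an open set $O\subseteq X$, then from each point of $O$ some relaxed trajectory satisfies $\dot V\le-W$ for as long as it stays in $O$. Conversely, (2) holds at $x(0)\in X$ if some relaxed trajectory satisfies $V(x(t))\le V(x(0))-\int_0^tW$ for all small $t$. Both statements also hold with $F_\nu$ in place of $F$.

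In particular, every closed-loop certificate gives an open-loop certificate of the same order.

### 3.1 The Sliding Index

**Definition 4** (Sliding Index). Let $v_1,\dots,v_r$ span the subspace $\mathcal L$. Their index is $\dim\mathcal L$ if $\sum_i c_iv_i=0$ for some strictly positive numbers $c_i$, and is $\dim\mathcal L-1$ otherwise. The index of $f_1(x),\dots,f_M(x)$ is denoted by $d(x)$.

The index of $r$ vectors is at most $r-1$. It has the following dual description.

**Lemma 1.** *Let $v_1,\dots,v_r\in\mathbb R^n$ have index $d$.*

*i) Some $d$-dimensional subspace $S$ satisfies $\min_i q\cdot v_i<0$ for all $q\in S\setminus\{0\}$.*

*ii) There are an $(n-d)$-dimensional subspace $T$ and a vector $e\in T$ such that $\min_iq\cdot v_i\ge0$ whenever $q\in T$ and $q\cdot e\ge0$.*

*iii) The index is a lower semicontinuous function of the vectors.*

**PROOF.** Suppose that a strictly positive relation exists. Take $S=\mathcal L$, $T=\mathcal L^\perp$ and $e=0$. If $q\in S$ and all $q\cdot v_i\ge0$, the relation forces these products to vanish, so $q=0$.

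Otherwise take $S=\mathcal L\cap(\sum_iv_i)^\perp$, to which the same argument applies. By Stiemke's lemma, some unit vector $e\in\mathcal L$ has $e\cdot v_i\ge0$ for all $i$. Take $T=\mathcal L^\perp\oplus\mathbb Re$. For $q\in T$ we have $q\cdot v_i=(q\cdot e)(e\cdot v_i)$. This proves i) and ii).

A subspace of dimension greater than $d$ contains a nonzero $q\in T$ with $q\cdot e\ge0$. Thus $d$ is the largest dimension for which i) is possible. For a fixed $S$, property i) persists under small changes of the vectors, which proves iii). ∎

It follows that $Z_k=\{x\in X:d(x)\le k\}$ is closed in $X$.

### 3.2 Removal of Negligible Sets

We begin with constant vector fields.

**Lemma 2.** *Let $v_1,\dots,v_r$ have index $d<n$ and convex hull $C$. Let $V$ be Lipschitz on an open set $O$, and let $\rho\in\mathbb R$. If $\min_{\eta\in C}DV(x;\eta)\le\rho$ on $O\setminus E$ and $\mathcal H^{n-d}(E)=0$, then this inequality holds throughout $O$.*

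**PROOF.** Suppose not, and take $x_0\in O$, $p$ and $\beta$ from (F1). Translate $x_0$ to the origin. On some ball $\|x\|\le2R$, the function
$$\Psi(x)=V(x)-V(0)-p\cdot x+(\beta+1)\|x\|^2$$
is $L$-Lipschitz and satisfies $\Psi(x)\ge\|x\|^2$. Take $T$ and $e$ from Lemma 1, and let $\pi$ be the orthogonal projection onto $T$. For $y\in T$ with $\|y\|<R$, define
$$G(y)=\min\{\Psi(y+z):z\in T^\perp,\ \|z\|\le R\}.$$
Then $G$ is Lipschitz and $\|y\|^2\le G(y)\le L\|y\|$.

Let $Y$ be the set of points where $G$ is differentiable and $\nabla G\cdot e\ge0$. It has positive measure in every ball of $T$ centered at $0$. If $e=0$, this is Rademacher's theorem. If $e\ne0$ and the claim failed, $G$ would be nonincreasing in the direction $e$ near $0$. That would give $G(te)\le0$ for small $t>0$, which is impossible.

The set $\pi(E)$ has measure zero in $T$. We can therefore choose $y_m\in Y\setminus\pi(E)$ with $y_m\to0$. Let $x_m=y_m+z_m$ be corresponding minimizers. Then $x_m\notin E$ and $\|x_m\|^2\le G(y_m)\to0$.

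For large $m$ we have $\|z_m\|<R$. Hence $\Psi\ge G\circ\pi$ near $x_m$, with equality at $x_m$. By Lemma 1 ii),
$$D\Psi(x_m;\eta)\ge\nabla G(y_m)\cdot\eta\ge0\qquad\text{for all }\eta\in C.$$
Thus $DV(x_m;\eta)\ge p\cdot\eta-2(\beta+1)x_m\cdot\eta>\rho$ on $C$ for large $m$. This contradicts $x_m\notin E$. ∎

**Lemma 3.** *Let $(V,W)$ be a candidate pair, $z\in X$, and $\emptyset\ne\mathcal J\subseteq\mathcal Q$. Assume that the vectors $f_i(z)$, $i\in\mathcal J$, have index at most $k$, and that*
$$\min\{DV(x;\eta):\eta\in\operatorname{co}\{f_i(x):i\in\mathcal J\}\}\le-W(x)\tag{3}$$
*holds near $z$ outside a $k$-negligible set. For every $\epsilon>0$, inequality (3) with right side $-W(x)+\epsilon$ holds on a neighborhood of $z$. In particular, (3) holds at $z$.*

**PROOF.** Let $L$ be a Lipschitz constant of $V$ near $z$. It is also one for $DV(x;\cdot)$. Choose a neighborhood on which
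$$L\|f_i(x)-f_i(z)\|+|W(x)-W(z)|\le\epsilon/2\qquad\text{for all }i.$$
Lemma 2 applies there with $v_i=f_i(z)$ and $\rho=-W(z)+\epsilon/2$. Replacing $f_i(z)$ and $W(z)$ by $f_i(x)$ and $W(x)$ in its conclusion costs another $\epsilon/2$. ∎

### 3.3 Threshold Theorems

**Theorem 1** (Threshold Theorem I). *Let $0\le k<n$.*

*i) If $d(x)\le k$ on $X$, then every open-loop certificate of order $k$ is a CLF pair.*

*ii) Let $(V,W,\nu)$ be a closed-loop certificate of order $k$, with $|\mathcal I(x)|\le k+1$ on $X$. Then $(V,W)$ is a CLF pair. From every state, some Filippov solution under $\nu$ satisfies $\dot V\le-W$ and converges to the origin. If Filippov solutions are unique in forward time, the closed loop is globally asymptotically stable.*

*The bounds on $d$ and $|\mathcal I|$ hold automatically when $k\ge M-1$.*

**PROOF.** Part i) is Lemma 3 with $\mathcal J=\mathcal Q$.

For ii), let $E$ be the closed exceptional set. A Filippov solution starting at $x\in X\setminus E$ stays in that set for a short time. By (F2),
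$$\min_{\eta\in F_\nu(x)}DV(x;\eta)\le-W(x)\tag{4}$$
holds on $X\setminus E$. Fix $z\in X$. Since $\mathcal I(x)\subseteq\mathcal I(z)$ near $z$, Lemma 3 applies with $\mathcal J=\mathcal I(z)$ and gives (4) at $z$. Hence (4), and with it (2), holds on $X$.

Now (F2) supplies a Filippov solution with $\dot V\le-W$, which we continue by zero if it reaches the origin. It stays in a bounded sublevel set. It converges to the origin because $W$ has a positive lower bound on compact subsets of $X$. Under forward uniqueness these are all the solutions, and $V$ also gives Lyapunov stability. ∎

Example 2 shows that uniqueness cannot be omitted from the stability conclusion. The next theorem covers lower orders. A test of order $k$ examines the system near $Z_k$ and imposes no restriction elsewhere.

**Theorem 2** (Threshold Theorem II). *Let $0\le k<n$. System (1) has an open-loop certificate of order $k$ if and only if some candidate pair satisfies (2) on a neighborhood of $Z_k$ in $X$.*

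**PROOF.** Let $(V,W)$ be a certificate. At each $z\in Z_k$, Lemma 3 with $\epsilon=W(z)/4$ shows that $(V,W/2)$ satisfies (2) near $z$.

Conversely, suppose that $(V_0,W)$ satisfies (2) on an open set $O\supseteq Z_k$. Fix $a\in X\setminus O$. Since $d(a)\ge k+1$, Lemma 1 gives a $(k+1)$-dimensional subspace $S_a$, a number $\kappa>0$, and a radius $0<r<\|a\|/2$ such that
$$\min_iq\cdot f_i(x)\le-\kappa\quad\text{for all unit }q\in S_a\text{ and }\|x-a\|\le r.$$
Shrink $r$ so that $V_0\ge r$ on this ball, and let $L$ be a Lipschitz constant of $V_0$ there. Let $\pi_a$ be the orthogonal projection onto $S_a$, and put
$$P_a(x)=V_0(a)-\tfrac r2+(L+1)\|x-a\|+\Lambda\|\pi_a(x-a)\|.$$
Off $a+S_a^\perp$, this function is smooth. Its gradient is $\Lambda$ times a unit vector of $S_a$, plus a vector of norm $L+1$. For large $\Lambda$, therefore, $(P_a,W)$ satisfies (2) on the ball outside $a+S_a^\perp$.

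On the ball we have $P_a(x)\ge V_0(x)-r/2+\|x-a\|$. Define $V_a=\min(V_0,P_a)$ there and $V_a=V_0$ elsewhere. Then $V_a$ is locally Lipschitz on $X$, lies between $V_0/2$ and $V_0$, and is smaller than $V_0$ near $a$.

For each $m\in\mathbb Z$, cover the compact set $\{x\notin O:2^m\le\|x\|\le2^{m+1}\}$ by finitely many sets $\{V_a<V_0\}$ with centers in it. The corresponding balls are locally finite in $X$. Let $V$ be the minimum of $V_0$ and the selected $V_a$. Then $(V,W)$ is a candidate pair, and the union $E$ of the selected subspaces $a+S_a^\perp$ is $k$-negligible.

Let $x\in X\setminus E$. Either $V(x)=V_0(x)$, which forces $x\in O$, or $V(x)=P_a(x)$ with $x$ interior to a selected ball. In both cases a function satisfying (2) at $x$ touches $V$ from above at $x$. Hence $V$ satisfies (2) there. ∎

## 4 Applications in Switched Linear Systems

From now on $f_i(x)=A_ix$. We first express Theorem 2 in terms of trajectories. We then construct closed-loop certificates with finitely many quadratic pieces.

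### 4.1 Systems with an Open-Loop Certificate

**Theorem 3.** *Let $0\le k<n$. An SLS has an open-loop certificate of order $k$ if and only if, from every state, some relaxed trajectory either converges to the origin or enters the open cone $\{x:d(x)>k\}$.*

**PROOF.** Given a certificate, apply Theorem 2 and (F2). The resulting trajectory from a point of $Z_k$ either leaves $Z_k$, or satisfies $\dot V\le-W$ forever and converges to the origin.

For the converse, Theorem 2 allows us to assume $Z_k\ne\emptyset$. By compactness and continuous dependence, there are $t_0,\delta>0$ such that every unit vector can be steered, within time $t_0$, to a point $x$ satisfying
$$\|x\|\le\tfrac12\qquad\text{or}\qquad\operatorname{dist}(x/\|x\|,Z_k\cap\mathbb S)\ge2\delta.$$
Let $L=\max_i\|A_i\|$. Choose a Lipschitz function $\ell:\mathbb S\to[e^{-Lt_0}/2,1]$ that equals $1$ within distance $\delta$ of $Z_k\cap\mathbb S$ and equals $e^{-Lt_0}/2$ at distance at least $2\delta$. Extend it positively homogeneously with degree one. Every $z$ can then be steered within time $t_0$ to a point where $\ell\le\|z\|/2$.

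For $K>2t_0e^{Lt_0}$, define
$$V_0(z)=\min\Big\{\int_0^{\tau}\|x(t)\|\,dt+K\ell(x(\tau))\Big\},$$
where the minimum is over $0\le\tau\le t_0$ and relaxed trajectories from $z$. It is attained because these trajectories form a compact set. For a fixed relaxed control and a fixed $\tau$, the cost is Lipschitz in $z$ with a uniform constant. Hence $V_0$ is Lipschitz. Also $V_0(0)=0$ and $V_0(z)\ge\frac12Ke^{-2Lt_0}\|z\|$.

If $z/\|z\|$ is within $\delta$ of $Z_k\cap\mathbb S$, stopping at once costs $K\|z\|$, whereas steering costs at most $(t_0e^{Lt_0}+K/2)\|z\|$. An optimal $\tau$ is therefore positive. Along an optimal trajectory, $V_0(x(t))\le V_0(z)-\int_0^t\|x\|$ for $t\le\tau$. By (F2), condition (2) holds at $z$ with $W=\|\cdot\|$. Theorem 2 completes the proof. ∎

### 4.2 Piecewise Quadratic Certificates for Almost Every System

A closed-loop certificate must control every Filippov velocity that a solution can use. The construction has three steps. We find a smooth function that handles the directions where the subsystems are degenerate. Elsewhere, we split its gradient into gradients that decrease along all subsystems but one. Finally, we assign subsystems by the cyclic rule of Example 1.

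Assume $2\le M<n$. For $\theta\in\mathbb S$, let $g_i(\theta)$ be the orthogonal projection of $A_i\theta$ onto $\theta^\perp$. Call $\theta$ *flexible* if $g_1(\theta),\dots,g_M(\theta)$ have index $M-1$. This means that they are independent, or that their linear relations are spanned by one strictly positive vector. By Lemma 1, flexibility is an open condition in $(\theta,A_1,\dots,A_M)$. The set $Z$ of nonflexible points is compact and symmetric about the origin.

Put $\hat A=\frac1M\sum_iA_i$ and $\Theta_t(\theta)=e^{t\hat A}\theta/\|e^{t\hat A}\theta\|$. Let $\mathcal G$ be the set of tuples $(A_1,\dots,A_M)$ for which every forward orbit of $\Theta$ contains a flexible point.

**Lemma 4.** *The set $\mathcal G$ is open and has full Lebesgue measure.*

**PROOF.** Openness follows from the compactness of $\mathbb S$. Use $(\hat A,A_1,\dots,A_{M-1})$ as linear coordinates. Almost every $\hat A$ has simple eigenvalues, with equal real parts only for conjugate pairs. Fix such an $\hat A$. Split $\mathbb R^n$ into its real eigenlines and the invariant planes of its conjugate pairs, and choose a unit vector $\xi$ in each summand.

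Along any orbit, the nonzero component with the largest real part dominates. If this component lies in a plane, its direction revolves. Thus every orbit of $\Theta$ has one of the points $\pm\xi$ as a limit point.

Since $n-2\ge M-1$, for almost every $(A_1,\dots,A_{M-1})$ the vectors $A_1\xi,\dots,A_{M-1}\xi$ are independent modulo $\operatorname{span}\{\xi,\hat A\xi\}$, for every chosen $\xi$. If $\xi$ is an eigenvector, then $g_1(\xi),\dots,g_{M-1}(\xi)$ are independent and $\sum_ig_i(\xi)=0$. Otherwise all $M$ vectors $g_i(\xi)$ are independent. In both cases $\pm\xi$ are flexible, so every orbit enters the open set of flexible points. Fubini's theorem completes the proof. ∎

Fix a tuple in $\mathcal G$ and $\gamma>0$. For a function $H$ that is smooth and positive on $X$, define its rates
$$r_i[H](x)=\frac{\nabla H(x)\cdot A_ix}{H(x)}+\gamma.$$
The desired decrease along subsystem $i$ is the inequality $r_i[H]\le0$. The next lemma is a standard time-averaging argument.

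**Lemma 5.** *There is a function $U$, even, homogeneous of degree two, and smooth and positive on $X$, such that $\min_i r_i[U]\le-5$ on $Z$.*

**PROOF.** Choose a smooth even function $\chi\ge0$ on $\mathbb S$ whose zero set is $Z$. By compactness there are $t_0,\kappa>0$ with $\int_0^{t_0}\chi(\Theta_t\theta)\,dt\ge\kappa$ for all $\theta$. Put
$$v(\theta)=\int_0^{t_0}(t_0-t)\chi(\Theta_t\theta)\,dt.$$
Integration by parts shows that the derivative of $v$ along $\Theta$ is $-t_0\chi(\theta)+\int_0^{t_0}\chi(\Theta_t\theta)\,dt$. This is at least $\kappa$ on $Z$.

Let $U(x)=\|x\|^2e^{-\Lambda v(x/\|x\|)}$. On $Z$, the mean of the $M$ rates of $U$ is at most $2\|\hat A\|+\gamma-\Lambda\kappa$. Take $\Lambda$ large. ∎

Write $\varphi_i=r_i[U]$ and $\varphi_*=\min_i\varphi_i$. We now split the gradient of $U$.

**Lemma 6.** *For each $a\in\mathbb S$ there are a nonempty set $B(a)\subseteq\mathcal Q$ and vectors $q_l\in a^\perp$, $l\in B(a)$, with $0\in\operatorname{co}\{q_l\}$, such that the numbers $\psi^a_{li}=\varphi_i(a)+q_l\cdot A_ia$ satisfy the following.*

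*i) If $\varphi_i(a)\le-1$, then $\psi^a_{li}=\varphi_i(a)$ for every $l$.*

*ii) If $\varphi_*(a)>-5$, then $\psi^a_{li}\le-1$ whenever $i\ne l$.*

**PROOF.** Define $h\in\mathbb R^M$ by $h_i=\max\{\varphi_i(a)+1,0\}$. If $h=0$ or $\varphi_*(a)\le-5$, take $B(a)=\{1\}$ and $q_1=0$.

Otherwise $a$ is flexible by Lemma 5. The range of
$$\Gamma:a^\perp\to\mathbb R^M,\qquad\Gamma q=(q\cdot A_ia)_{i\in\mathcal Q},$$
is the orthogonal complement of the space of relations among the $g_i(a)$. It therefore contains $c^\perp$ for some strictly positive vector $c$. Let $B(a)=\{l:h_l>0\}$, and for $l\in B(a)$ put
$$w_l=-h+\frac{c\cdot h}{c_l}e_l,\qquad\mu_l=\frac{c_lh_l}{c\cdot h}.$$
Then $w_l\in c^\perp$, $\sum_l\mu_l=1$, and $\sum_l\mu_lw_l=0$. Let $q_l$ be the image of $w_l$ under a linear right inverse of $\Gamma$ on $c^\perp$. Then $\sum_l\mu_lq_l=0$. For $i\ne l$ we have $\psi^a_{li}=\varphi_i(a)-h_i=\min\{\varphi_i(a),-1\}$. This gives ii). It also gives i), since $\varphi_i(a)\le-1$ implies $i\notin B(a)$. ∎

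The next lemma realizes these rates by finitely many quadratic forms. As in [13], we write $J(x)=\{j:x\in\bar\Omega_j\}$.

**Lemma 7.** *There are finitely many positive definite quadratic forms $V_j$, a min–max combination $V$ of them, and disjoint open cones $\Omega_j$ with union of full measure, such that $V=V_j$ on $\bar\Omega_j$. Each $j$ has an anchor $a_j\in\mathbb S$ and a type $l_j\in B(a_j)$ satisfying*
$$|\varphi_i(x)-\varphi_i(a_j)|\le1,\qquad|r_i[V_j](x)-\psi^{a_j}_{l_ji}|\le1\tag{5}$$
*for all $x\in X$, $j\in J(x)$ and $i\in\mathcal Q$. The subset of $X$ on which $M$ of the forms agree is empty or a submanifold of codimension $M-1$, for each choice of $M$ distinct indices.*

**PROOF.** For $a\in\mathbb S$ and $b\in\mathbb S$ near $a$, project the vectors $q_l$ of Lemma 6 onto $b^\perp$, obtaining $q_{b,l}$. Their convex hull still contains $0$. On a small neighborhood of $a$,
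$$|\varphi_i(b)-\varphi_i(a)|\le\tfrac12,\qquad|\varphi_i(b)+q_{b,l}\cdot A_ib-\psi^a_{li}|\le\tfrac12.\tag{6}$$
Take a finite cover of $\mathbb S$ by these neighborhoods. Assign to each $b$ the center $a(b)$ of one that contains it. The resulting vectors $q_{b,l}$, $l\in B(a(b))$, are uniformly bounded.

By Euler's identity, $p_b=\nabla U(b)/U(b)-2b$ lies in $b^\perp$. For $q\in b^\perp$, define the quadratic form
$$H_{b,q}(x)=U(b)\Big[(b\cdot x)^2+(b\cdot x)\big((p_b+q)\cdot x\big)+C\big(\|x\|^2-(b\cdot x)^2\big)\Big].$$
Its value at $b$ is $U(b)$, and its gradient there is $\nabla U(b)+U(b)q$. Hence
$$r_i[H_{b,q}](b)=\varphi_i(b)+q\cdot A_ib.\tag{7}$$

For $x\in\mathbb S$, let $\Delta(x,b)=\min\{\|x-b\|,\|x+b\|\}$, so that $1-(b\cdot x)^2\ge\Delta^2/2$. When $C=0$, Taylor's theorem and evenness give $|H_{b,0}(x)-U(x)|\le C_0\Delta^2$, uniformly in $b$ and $x$. We can therefore fix $C$ so large that the forms $H_{b,q_{b,l}}$ are uniformly positive definite and
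$$\max_lH_{b,q_{b,l}}(x)\ge H_{b,0}(x)\ge U(x)+\Delta(x,b)^2\qquad(x,b\in\mathbb S).\tag{8}$$
The first inequality holds because $H_{b,q}$ is affine in $q$ and $0\in\operatorname{co}\{q_{b,l}\}$.

Let $\Sigma$ be a finite $\delta$-net of $\mathbb S$. For each pair $j=(b,l)$ with $b\in\Sigma$ and $l\in B(a(b))$, put $a_j=a(b)$, $l_j=l$, and
$$V_j(x)=H_{b,q_{b,l}}(x)+\epsilon_j\|x\|^2,\qquad V=\min_{b\in\Sigma}\max_lV_{(b,l)},$$
where $0<\epsilon_j<\delta$. On $\mathbb S$, the $\epsilon_j$ shift the differences of the forms by constants. By Sard's theorem we may choose them so that any $r\ge2$ distinct forms agree on a submanifold of $X$ of codimension $r-1$, possibly empty.

Let $\Omega_j$ be the set where the values of all the forms are distinct and $V=V_j$. These are disjoint open cones with union of full measure. For $j=(b,l)$ we have $V=V_j=\max_{l'}V_{(b,l')}$ on $\Omega_j$, and hence on its closure.

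Using a net point within $\delta$ of $x\in\mathbb S$ gives $V(x)\le U(x)+C_1\delta$, with $C_1$ independent of $\delta$. By (8), every $(b,l)\in J(x)$ then satisfies $\Delta(x,b)^2\le C_1\delta$. The forms remain in a compact set of positive definite forms, and their rates are even and homogeneous of degree zero. For small $\delta$, uniform continuity together with (6) and (7) gives (5). ∎

**Theorem 4** (Certificates for Almost Every System). *Let $2\le M<n$. For every tuple in the open full-measure set $\mathcal G$ and every $\gamma>0$, there are a min–max $V$ of finitely many positive definite quadratic forms $V_j$, with regions $\Omega_j$ as in Lemma 7, and an admissible law $\nu$ equal to a constant $s(j)$ on each $\Omega_j$, with the following properties. Put $N=\bigcap_{i\in\mathcal Q}\bar{\mathcal D}_i$.*

*i) $DV_j(x;A_{s(j)}x)\le-\gamma V(x)$ on $\bar\Omega_j$.*

*ii) For each $x\notin N$, some $j\in J(x)$ satisfies $DV_j(x;A_ix)\le-\gamma V(x)$ for all $i\in\mathcal I(x)$.*

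*iii) For each $x\notin N$, $\min_{i\in\mathcal Q}DV(x;A_ix)\le-\gamma V(x)$.*

*iv) $N\setminus\{0\}$ lies in a finite union of submanifolds of codimension $M-1$.*

*Every Filippov solution satisfies $\dot V\le-\gamma V$ at almost every time at which it is outside $N$. In particular, $(V,\gamma V,\nu)$ is a closed-loop certificate of order $M-2$.*

**PROOF.** Take $V$ from Lemma 7. Call $j$ *cyclic* if $\varphi_*(a_j)>-3$, and define
$$s(j)=\begin{cases}l_j+1,&\text{if $j$ is cyclic},\\ \text{a minimizer of }i\mapsto\varphi_i(a_j),&\text{otherwise}.\end{cases}$$
Let $\mathcal D_i=\bigcup_{s(j)=i}\Omega_j$. Then $\mathcal I(x)=\{s(j):j\in J(x)\}$. At a point of $N$ at least $M$ forms agree, which proves iv).

Properties i)–iii) are trivial at the origin, so fix $x\in X$. Say that subsystem $i$ *decreases* $j\in J(x)$ if $r_i[V_j](x)\le0$. By (5), this holds whenever $\psi^{a_j}_{l_ji}\le-1$. Also by (5), the values of $\varphi_i$ at the anchors of any two indices in $J(x)$ differ by at most $2$. This has two consequences.

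(a) *If $j\in J(x)$ is not cyclic, then $s(j)$ decreases every $j'\in J(x)$.* Indeed, $\varphi_{s(j)}(a_{j'})\le-3+2=-1$, so Lemma 6 i) applies.

(b) *If $J(x)$ contains a cyclic index, then every $j'\in J(x)$ is decreased by every $i\ne l_{j'}$.* Indeed, $\varphi_*(a_{j'})>-3-2=-5$, so Lemma 6 ii) applies.

Property i) follows from (a) and (b).

Now let $x\notin N$, and let $\mathcal T$ be the set of types of the cyclic indices in $J(x)$. Since $\mathcal T+1\subseteq\mathcal I(x)\ne\mathcal Q$, we have $\mathcal T\ne\mathcal Q$.

If $\mathcal T$ is empty, (a) gives ii). Otherwise some $l\in\mathcal T$ has $l-1\notin\mathcal T$. Choose a cyclic $j\in J(x)$ of type $l$. By (b), every $i\ne l$ decreases $j$. If $l\in\mathcal I(x)$, then $l=s(j')$ for some $j'\in J(x)$. This $j'$ is not cyclic, because $l-1\notin\mathcal T$. By (a), subsystem $l$ also decreases $j$. This proves ii).

For iii), we find one subsystem that decreases every index in $J(x)$. If some index is not cyclic, use (a). If all are cyclic, use (b) with any $i\notin\mathcal T$. Near $x$, the function $V$ takes its values among the $V_j$ with $j\in J(x)$. Hence $DV(x;\eta)\le\max_{j\in J(x)}DV_j(x;\eta)$, and iii) follows.

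Finally, let $x(t)$ be a Filippov solution. The absolutely continuous functions $V(x(t))$ and $V_j(x(t))$ have equal derivatives at almost every time at which they agree. Since $\dot x\in F_\nu(x)$, property ii) gives $\dot V\le-\gamma V$ at almost every time with $x(t)\notin N$. The set $N$ is closed and, by iv), is $(M-2)$-negligible. ∎

### 4.3 Consequences for Existing Conditions

The inequalities $A_i+A_i^T\succ0$, $i\in\mathcal Q$, define an open set of systems for which every nonzero trajectory diverges under every switching signal. Theorem 4 applies to almost all of them. For $2\le M<n$, order $M-1$ is therefore the exact threshold: it always proves stabilizability, while order $M-2$ excludes only a null set of systems.

Properties iii) and ii) are the decreasing condition and the boundary inequality of PSCLF Theorem II in [13], imposed outside $N$ and for the law constructed above. This law need not be $\mathcal S[V]$, although it is in Example 1. There is no conflict with that theorem, whose hypotheses are required on $N$ as well.

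**Corollary 1.** *If $0\le k\le\min\{M-2,n-3\}$, almost every SLS with $M$ subsystems in $\mathbb R^n$ has a piecewise quadratic closed-loop certificate of order $k$ with any prescribed decay rate. In particular, for $M\ge3$ and $n\ge4$, almost every SLS passes the test that includes all sliding motions of codimension one.*

**PROOF.** Apply Theorem 4 to the first $k+2$ subsystems. ∎

Section 4.1.2 of [13] extends the largest-region strategy of [15]. It uses regions $\hat\Omega_j=\{x:x^TH_jx>x^TH_{j'}x\text{ for all }j'\ne j\}$ with a quadratic form on each. Its conditions (Q1)–(Q3) require positivity on each region, strict decrease along some subsystem at each nonzero point of each region, and continuity across the boundaries.

**Corollary 2.** *For $M\ge2$ and $n\ge3$, conditions (Q1)–(Q3) can be satisfied for almost every SLS.*

**PROOF.** Apply Theorem 4 to two subsystems, and write $V_j(x)=x^TP_jx$. Consider the sign patterns $\omega$ for which the cell
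$$C_\omega=\{x:\omega_{jj'}\,x^T(P_j-P_{j'})x>0\text{ for all }j<j'\}$$
is nonempty. For each of them put $H_\omega=\sum_{j<j'}\omega_{jj'}(P_j-P_{j'})$. Then $C_\omega\subseteq\hat\Omega_\omega$. The cells have dense union and the sets $\hat\Omega_\omega$ are open and disjoint, so $\hat\Omega_\omega\subseteq\bar C_\omega$. Each cell lies in one $\Omega_j$, and we assign the form $V_j$ to $\hat\Omega_\omega$. The three conditions follow from positive definiteness, Theorem 4 i), and continuity of $V$. ∎

Thus (Q1)–(Q3) alone do not make $V$ a PSCLF, contrary to the assertion preceding them in the arXiv version of [13].

**Remark 1.** These results concern pointwise inequalities with an unrestricted finite number of pieces. They do not assert feasibility of $\mathcal S$-procedure relaxations, and they give no bound on the number of pieces.

**Remark 2.** The assumption $M<n$ cannot simply be dropped from Theorem 4. Let $M=n=2$, and let both matrices expand the norm and rotate every direction counterclockwise. These are open conditions. For a homogeneous function $V=r^2e^{v(\vartheta)}$ in polar coordinates, condition (2) almost everywhere would force $v'<0$ almost everywhere. This is impossible for a periodic Lipschitz function.

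## 5 Conclusion

We determined how far the checking of a nonsmooth certificate for switching stabilization must go. With $2\le M<n$, almost every SLS passes a piecewise quadratic test that includes all sliding motions of codimension at most $M-2$. Including codimension $M-1$ yields a CLF, and also closed-loop stability when Filippov solutions are forward unique. At every order $k<n$, the sliding index describes which systems have an open-loop certificate. It remains open how many quadratic pieces a false certificate requires, and which matrix inequality relaxations admit one.
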